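\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Dkonv}{\stackrel{\mathcal D}{\longrightarrow}}

\title{\bf A Short Proof of the Limit Theorems for Self-normalized Change-Point Tests in High Dimensions}
\author{Claude}
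\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhu, Volgushev and Shao found the limiting null distribution of a self-normalized change-point statistic for high-dimensional data, both for independent observations and for linear processes. Their results rest on the weak convergence of a two-parameter sequential $U$-statistic process. We give one short proof of the process convergence and of both limit theorems. It is based on a single estimate, obtained by applying Doob's inequality forwards and backwards in time on thin strips of index pairs. The estimate gives tightness without chaining. It also reduces a linear process to its innovations, without the Beveridge--Nelson decomposition and the cumulant bounds for its remainders. Only fourth moments are needed, in place of the sixth and eighth moments assumed originally.
\end{abstract}

\section{Introduction}

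Let $Y_1,\dots,Y_n$ be observations in $\R^p$ with means $\mu_t=\E Y_t$, where $p$ grows with $n$. The simplest change-point problem is to decide between
\[
\mathcal H_0:\mu_1=\dots=\mu_n
\qquad\text{and}\qquad
\mathcal H_1:\mu_1=\dots=\mu_k\ne\mu_{k+1}=\dots=\mu_n\ \text{ for some }k .
\]
Wang, Zhu, Volgushev and Shao (2022), WZVS hereafter, constructed a test by combining the two-sample $U$-statistic of Chen and Qin (2010) with the self-normalization of Shao and Zhang (2010). Their main result is that the statistic has a pivotal limit under $\mathcal H_0$. This is their Theorem~3.4 for independent data and, after trimming, their Theorem~4.4 for linear processes. The essential step is a functional central limit theorem for sums of inner products of the observations, indexed by both endpoints of a subsample.

The original proof is long. For independent data, the finite-dimensional limits are obtained from a martingale central limit theorem and cumulant expansions. Tightness is obtained from sixth moments of increments and a chaining lemma of Kley et al.\ (2016). For time series, the statistic is expanded in four weighted processes, and the Beveridge--Nelson decomposition [Phillips and Solo (1992)] is applied to each. That part takes seven auxiliary lemmas, which involve sums over partitions of twelve indices and results of Wu (2007) and Wang and Shao (2020).

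Among later work, Zhang, Wang and Shao (2022) extend the test to $L_q$ norms. Wu, Volgushev and Shao (2023) treat heteroscedastic data and keep the cumulant conditions up to order six. Functional limit theorems for general $U$-statistics of independent data, with kernels depending on $n$, are due to D\"obler, Kasprzak and Peccati (2022a,b). These concern processes with one time parameter and build on de Jong type theorems. We know of no earlier simplification of the proof in WZVS.

In this paper we prove both theorems, and the process convergence behind them, from three observations.

First, the sum over a subsample is a martingale in the right endpoint and a reverse martingale in the left endpoint. Two applications of Doob's inequality therefore bound all partial sums over a strip of relative width $\delta$ by $O(\delta^{1/2})$ in $L^4$. Only $O(1/\delta)$ strips are needed, so the modulus of continuity is $O(\delta^{1/4})$. Chaining, by contrast, works with $\delta^{-2}$ points and needs more than four moments.

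Second, for a linear process each pair of lags contributes a sum over independent innovations, taken over a slightly shifted triangle of indices. The same strip bound shows that the shifts are negligible. The passage from independent data to time series then takes half a page.

Third, the trimmed $U$-statistic can be written through values and averaged rectangular increments of one unweighted process. No weighted processes have to be studied.

The tools are classical. The iteration of Doob's inequality is due to Wichura (1969) and Cairoli (1970), and its use on strips is the usual route to tightness for partial sums of random fields; see Wichura (1969) and Voln\'y and Wang (2014). Our moment bound is an elementary case of the inequalities of Burkholder (1973) and Rio (2009). The finite-dimensional argument uses the martingale and the variance calculation of Hall (1984), as WZVS do, together with the telescoping argument of Lindeberg and L\'evy. Comparing a linear process with its innovations lag by lag is familiar for ordinary partial sums. Our contribution is to show that these devices, joined by one estimate, suffice for the present problem. We prove them in the form needed and quote only textbook results.

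Section~\ref{sec:stat} recalls the statistics, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. Complete proofs follow in Sections~\ref{sec:iid}--\ref{sec:rem}.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the largest absolute column and row sums. For a real random variable, $\|Z\|_4=(\E Z^4)^{1/4}$. We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of $n$ and of all running indices. For a function $f$ on $[0,1]^2$, $\omega(f,\delta)$ is the supremum of $|f(a,b)-f(a',b')|$ over $|a-a'|,|b-b'|\le\delta$. Weak convergence of processes is written $\rightsquigarrow$.

\section{Test statistics for high-dimensional data}\label{sec:stat}

Fix $\eta\in[0,1/6)$ and put $\tau=\floor{\eta n}$. The statistics of WZVS are
\begin{align*}
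D(k;\ell,m|\tau)&=\sum_{\substack{\ell\le j_1,j_3\le k\\ |j_1-j_3|>\tau}}\ \sum_{\substack{k+\tau<j_2,j_4\le m\\ |j_2-j_4|>\tau}}(Y_{j_1}-Y_{j_2})^T(Y_{j_3}-Y_{j_4}),\\
W_n(k|\tau)&=\frac1n\sum_{t=\tau+2}^{k-2\tau-2}D(t;1,k|\tau)^2+\frac1n\sum_{t=k+\tau+2}^{n-2\tau-2}D(t;k+1,n|\tau)^2,\\
T_n&=\max_{3\tau+4\le k\le n-3\tau-4}\frac{D(k;1,n|\tau)^2}{W_n(k|\tau)} .
\end{align*}
A ratio with zero denominator is set to zero. The choice $\eta=0$ gives their test for independent data, and $\eta>0$ gives their test for time series. For $\eta\ge1/6$ the range of $k$ would be empty.

\section{Theoretical properties}\label{sec:theory}

One set of conditions covers both settings. The dimension, the coefficients and the law of the innovations may all depend on $n$.

\begin{assumption}\label{ass}
We have $Y_t=\mu+X_t$ and $X_t=\sum_{u\ge0}c_u\epsilon_{t-u}$, where the $c_u$ are $p\times p$ matrices and the $\epsilon_t$, $t\in\mathbb Z$, are i.i.d.\ centered vectors with finite fourth moments. With $c=\sum_uc_u$, $\Gamma=c\cov(\epsilon_0)c^T$ and $\sigma=\|\Gamma\|_F>0$, the following hold.
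\begin{enumerate}[label=D.\arabic*]
\item\label{D1} $\tr(\Gamma^4)=o(\sigma^4)$.
\item\label{D2} $\E(\epsilon_1^T\epsilon_2)^4=O(\sigma^4)$.
\item\label{D3} $\sum_{u\ge0}(1+u)^{1/4}\|c_u\|=O(1)$.
\item\label{D4} $n\,\E\|\epsilon_0\|^2\sum_{u>\tau}\|c_u\|=o(\sigma)$.
\end{enumerate}
\end{assumption}

Independent data correspond to $c_0=I_p$ and $c_u=0$ for $u\ge1$. Then $\Gamma=\cov(X_1)$, and \ref{D3} and \ref{D4} hold trivially.

\begin{remark}[Comparison with the assumptions of WZVS]\label{rem:ass}
For independent data, WZVS assume \ref{D1} and
\begin{equation}\label{eq:A}
\sum_{l_1,\dots,l_h}\cum^2(\epsilon_{0,l_1},\dots,\epsilon_{0,l_h})\lesssim\sigma^h,\qquad h=2,\dots,6 .
\end{equation}
For time series they assume $\eta>0$, \ref{D1} and, for a fixed $\rho\in(0,1)$,
\begin{equation}\label{eq:C}
\begin{gathered}
\max_l\E\epsilon_{0,l}^8\lesssim1,\qquad
\sum_{u\ge m}(\|c_u\|_1+\|c_u\|_\infty)\lesssim\rho^m,\qquad
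p^6\rho^{\tau}\lesssim\sigma^6,\\
\sum_{l_1,\dots,l_h}|\cum(\epsilon_{0,l_1},\dots,\epsilon_{0,l_h})|\lesssim\sigma^h,\qquad h=2,\dots,6 .
\end{gathered}
\end{equation}
Each set of conditions implies Assumption~\ref{ass}, and only $h=2,4$ are used. See Section~\ref{sec:rem}.
\end{remark}

\subsection{Properties of the sequential process}

For integers $0\le k,m\le n$ and for $(a,b)\in[0,1]^2$, let
\[
S_n(k,m)=\sum_{k<i,\ i+\tau<j\le m}X_i^TX_j,\qquad
Q_n(a,b)=\frac{\sqrt2}{n\sigma}S_n(\floor{na},\floor{nb}).
\]
The pairs in $Q_n(a,b)$ are exactly those for which $(i/n,j/n)$ lies in the triangle
\[
\Delta(a,b)=\{(x,y):a<x,\ x+\eta<y\le b\}.
\]
Let $\W$ be Gaussian white noise on $[0,1]^2$, scaled so that $\var(\int g\,d\W)=2\int g^2$, and put $Q(a,b)=\W(\Delta(a,b))$. Then $Q$ is a centered Gaussian process with
\[
\cov(Q(a_1,b_1),Q(a_2,b_2))=(b_1\wedge b_2-a_1\vee a_2-\eta)_+^2 .
\]
Its increments have variance at most $2|a_1-a_2|+2|b_1-b_2|$, so we may and do take its paths to be continuous.

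\begin{theorem}\label{th:proc}
Under Assumption~\ref{ass}, $Q_n\rightsquigarrow Q$ in $\ell^\infty([0,1]^2)$.
\end{theorem}

For independent data and $\eta=0$, this is the process theorem that opens the supplement of WZVS. They set sums consisting of a single pair to zero. That changes $Q_n$ by at most $\sqrt2\max_{i<n}|X_i^TX_{i+1}|/(n\sigma)$, whose second moment is at most $2/n$.

\subsection{Properties of the test}

For a function $f$ on $[0,1]^2$ and intervals $I,J$ with endpoints $a_1\le a_2$ and $b_1\le b_2$, write
\[
f[I,J]=f(a_1,b_2)-f(a_1,b_1)-f(a_2,b_2)+f(a_2,b_1),
\]
and extend this additively to disjoint unions of intervals. Given $a,r,b\in[0,1]$ with $a+\eta\le r\le b-2\eta$, let
\[
L=(a,r],\quad R=(r+\eta,b],\quad L_x=\{x'\in L:|x'-x|>\eta\},\quad R_y=\{y'\in R:|y'-y|>\eta\}.
\]
Each of $L_x$ and $R_y$ consists of at most two intervals. Define
\begin{equation}\label{eq:G}
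G(r;a,b)=(b-r-2\eta)^2Q(a,r)+(r-a-\eta)^2Q(r+\eta,b)-\int_L\int_RQ[L_x,R_y]\,dy\,dx .
\end{equation}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass},
\[
T_n\Dkonv\sup_{3\eta\le r\le1-3\eta}\frac{G(r;0,1)^2}{\int_\eta^{r-2\eta}G(u;0,r)^2du+\int_{r+\eta}^{1-2\eta}G(u;r,1)^2du}.
\]
\end{theorem}

\begin{remark}[Comparison with the limits of WZVS]\label{rem:lim}
If $\eta=0$, then $Q[L_x,R_y]=Q(a,b)-Q(a,r)-Q(r,b)$, and so
\[
G(r;a,b)=(b-a)(b-r)Q(a,r)+(r-a)(b-a)Q(r,b)-(r-a)(b-r)Q(a,b).
\]
Thus Theorem~\ref{th:main} contains their Theorem~3.4.

For $\eta>0$, WZVS describe the limit through four Gaussian processes $V_1,\dots,V_4$. Their covariances are those of the integrals of $1,x,y,xy$, respectively, against $\W$ over $\Delta(a,b)$. Put
\begin{align*}
I_1&=(a,r-\eta],& I_2&=(a+\eta,r],& J_1&=(r+\eta,b-\eta],& J_2&=(r+2\eta,b],\\
\alpha_1&=r-\eta,&\alpha_2&=a+\eta,&\beta_1&=b-\eta,&\beta_2&=r+2\eta .
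\end{align*}
We have $V_1=Q$, and we show in Section~\ref{sec:rem} that
\begin{equation}\label{eq:16}
\int_L\int_RQ[L_x,R_y]\,dy\,dx=\sum_{i,j=1}^2(-1)^{i+j}\,(\alpha_i\beta_jV_1-\beta_jV_2-\alpha_iV_3+V_4)[I_i,J_j].
\end{equation}
Inserting this in \eqref{eq:G} gives their Theorem~4.4, with one misprint corrected. In their displayed formula for $G$, the twelve terms involving $V_2,V_3,V_4$ have the opposite sign. The expansion of $D$ in their own proof has the signs obtained here.
\end{remark}

\section{Summary and Conclusion}\label{sec:concl}

The null limit of $T_n$ follows from one bound on the effect of moving the three sides of a triangle of summation, namely Lemma~\ref{lem:shift} below. Moving two sides by $\delta n$ gives tightness. Moving all three by the lags of a linear process removes the temporal dependence. For independent data the only conditions left are $\tr(\Gamma^4)=o(\|\Gamma\|_F^4)$ and $\E(X_1^TX_2)^4=O(\|\Gamma\|_F^4)$. We have not revisited the further results of WZVS on power, multiple change points and covariance changes.

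\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

Cairoli, R. (1970). Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. \emph{S\'eminaire de Probabilit\'es IV}, Lecture Notes in Math. 124, 1--27.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

D\"obler, C., Kasprzak, M. and Peccati, G. (2022a). Functional convergence of sequential $U$-processes with size-dependent kernels. \emph{Ann. Appl. Probab.} 32, 551--601.

D\"obler, C., Kasprzak, M. and Peccati, G. (2022b). The multivariate functional de Jong CLT. \emph{Probab. Theory Related Fields}; arXiv:2104.01858.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.

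Kley, T., Volgushev, S., Dette, H. and Hallin, M. (2016). Quantile spectral processes: asymptotic analysis and inference. \emph{Bernoulli} 22, 1770--1807.

Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Ann. Statist.} 20, 971--1001.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.

Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Voln\'y, D. and Wang, Y. (2014). An invariance principle for stationary random fields under Hannan's condition. \emph{Stochastic Process. Appl.} 124, 4012--4029.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.

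Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via self-normalization. \emph{Ann. Statist.} 50, 781--806; arXiv:1905.08446. Theorem numbers and formulas refer to the four-author arXiv version.

Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. \emph{Ann. Math. Statist.} 40, 681--687.

Wu, T., Volgushev, S. and Shao, X. (2023). Change-point inference for high-dimensional heteroscedastic data. arXiv:2311.09419.

Wu, W. B. (2007). Strong invariance principles for dependent random variables. \emph{Ann. Probab.} 35, 2294--2320.

Zhang, Y., Wang, R. and Shao, X. (2022). Adaptive inference for change points in high-dimensional data. \emph{J. Amer. Statist. Assoc.}; arXiv:2101.12357.

\endgroup

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

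\section{Proofs for high-dimensional independent data}\label{sec:iid}

We use two lemmas, which are proved in Section~\ref{sec:lem}. In both, $A$ is a $p\times p$ matrix and $\kappa_A=\|\epsilon_1^TA\epsilon_2\|_4$. Independent data require only $A=I_p$. Let $\cF_t$ be the $\sigma$-field generated by $\epsilon_s$, $s\le t$.

\begin{lemma}\label{lem:max}
For real numbers $w_{st}$, $s<t$, of which finitely many are nonzero,
\[
\Big\|\max_{k,m}\Big|\sum_{k<s<t\le m}w_{st}\,\epsilon_s^TA\epsilon_t\Big|\Big\|_4\le8\kappa_A\Big(\sum_{s<t}w_{st}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:shift}
For integers $d\ge0$ and $k,m\in[-n,n]$, let $Z^A_d(k,m)=\sum_{k<s,\ s+d<t\le m}\epsilon_s^TA\epsilon_t$. If $h\in\{1,\dots,n\}$ and $d,d'\ge0$ satisfy $|d-d'|\le h$, then
\[
\Big\|\max_{|k-k'|,\,|m-m'|\le h}\big|Z^A_d(k,m)-Z^A_{d'}(k',m')\big|\Big\|_4\le C\kappa_A\,n^{3/4}h^{1/4},
\]
where $C$ is an absolute constant.
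\end{lemma}

\subsection{Proof of Theorem~\ref{th:proc} for independent data}\label{sec:iidproof}

Here $X_t=\epsilon_t$, and $\eta$ is arbitrary. By Theorems 1.5.4 and 1.5.7 of van der Vaart and Wellner (1996), $Q_n\rightsquigarrow Q$ holds provided that $\omega(Q_n,\delta)\to0$ in probability as $n\to\infty$ and then $\delta\to0$, and that the finite-dimensional distributions converge.

\medskip\noindent\textbf{Tightness.}
For $\delta\in(0,1)$, apply Lemma~\ref{lem:shift} with $A=I_p$, $d=d'=\tau$ and $h=\lceil n\delta\rceil$. By \ref{D2},
\[
\|\omega(Q_n,\delta)\|_4\lesssim(\delta+1/n)^{1/4}.
\]

\noindent\textbf{Convergence of marginals.}
Fix finitely many points $(a_q,b_q)$ and reals $\lambda_q$. Put $w=\sum_q\lambda_q\1_{\Delta(a_q,b_q)}$ and $w_{st}=w(s/n,t/n)$. Then
\[
\sum_q\lambda_qQ_n(a_q,b_q)=\sum_{t=1}^n\zeta_t,\qquad
\zeta_t=\frac{\sqrt2}{n\sigma}\nu_t^TX_t,\qquad \nu_t=\sum_{1\le s<t}w_{st}X_s .
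\]
All bounds below are uniform in $t$. We have $\E[\zeta_t|\cF_{t-1}]=0$, and $\|\zeta_t\|_4\lesssim n^{-1/2}$ by Lemma~\ref{lem:max}. The conditional variance $\E[\zeta_t^2|\cF_{t-1}]=2\nu_t^T\Gamma\nu_t/(n\sigma)^2$ has mean
\[
\gamma_t=\frac2{n^2}\sum_{s<t}w_{st}^2\lesssim\frac1n .
\]
The variables $X_s^T\Gamma X_{s'}$, $s\le s'$, are uncorrelated. For $s<s'$ their variance is $\tr(\Gamma^4)$. For $s=s'$ it is $O(\sigma^4)$ by \ref{D2} and Jensen's inequality, because $X_1^T\Gamma X_1=\E[(X_1^TX_2)^2|X_1]$. Hence, by \ref{D1},
\[
\var(\nu_t^T\Gamma\nu_t)\lesssim n\sigma^4+n^2\tr(\Gamma^4)=o(n^2\sigma^4).
\]
Let $\varphi_t=\E\exp\{\mathrm i(\zeta_1+\dots+\zeta_t)\}$ and $\varphi_0=1$. Conditioning on $\cF_{t-1}$ and applying Taylor's formula to $e^{\mathrm i\zeta_t}$ and $e^{-\gamma_t/2}$, we get
\[
|\varphi_t-e^{-\gamma_t/2}\varphi_{t-1}|\le\E\big|\E[\zeta_t^2|\cF_{t-1}]-\gamma_t\big|+\E|\zeta_t|^3+\gamma_t^2=o(1/n).
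\]
Iterating $n$ times gives $\varphi_n=\exp(-\frac12\sum_t\gamma_t)+o(1)$. Finally, $\sum_t\gamma_t$ is a Riemann sum converging to $2\int w^2=\var(\sum_q\lambda_qQ(a_q,b_q))$. So the joint characteristic functions converge to those of $Q$. \hfill$\Box$

\subsection{Proof of the auxiliary lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
If $U,V\in L^4$ and $\E[V|U]=0$, then the inequality $4UV^3\le2U^2V^2+2V^4$ gives
\[
\E(U+V)^4\le\E U^4+8\E U^2V^2+3\E V^4\le(\|U\|_4^2+4\|V\|_4^2)^2 .
\]
By induction, martingale differences $e_j$ satisfy $\|\sum_je_j\|_4^2\le4\sum_j\|e_j\|_4^2$. Let $Z=\sum_{s<t}w_{st}\epsilon_s^TA\epsilon_t$. The sums over $s$ are martingale differences in $t$. For fixed $t$, the summands are independent and centered given $\epsilon_t$, so they are martingale differences in $s$. Therefore
\[
\|Z\|_4^2\le4\sum_t\Big\|\sum_{s<t}w_{st}\epsilon_s^TA\epsilon_t\Big\|_4^2\le16\kappa_A^2\sum_{s<t}w_{st}^2 .
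\]
Put $Z_k=\E[Z\,|\,\epsilon_s,s>k]$ and $Z^*=\max_k|Z_k|$. Conditioning on a set of innovations deletes every term that involves an innovation outside the set. Thus
\[
\Big|\sum_{k<s<t\le m}w_{st}\epsilon_s^TA\epsilon_t\Big|=|\E[Z_k|\cF_m]|\le\E[Z^*|\cF_m].
\]
Doob's $L^4$ inequality, applied to the martingale $\E[Z^*|\cF_m]$ and then to the reverse martingale $Z_k$, gives
\[
\big\|\max_m\E[Z^*|\cF_m]\big\|_4\le\tfrac43\|Z^*\|_4\le\tfrac{16}9\|Z\|_4\le2\|Z\|_4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Cut $\{-n+1,\dots,n\}$ into at most $3n/h$ consecutive blocks $I$ of length $h$, the last possibly shorter. Among the pairs $-n<s<t\le n$, consider the strips
\[
\{t-s>d,\ t\in I\},\qquad\{t-s>d,\ s\in I\},\qquad\{d\wedge d'<t-s\le d\vee d'\}.
\]
There are at most $7n/h$ strips, and each contains at most $2nh$ pairs. For a strip $B$ let
\[
M_B=\max_{k,m}\Big|\sum_{(s,t)\in B,\ s>k,\ t\le m}\epsilon_s^TA\epsilon_t\Big|,\qquad\text{and put}\quad M=\max_BM_B .
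\]
Pass from $Z^A_d(k,m)$ to $Z^A_{d'}(k',m')$ by changing $m$, then $k$, then $d$. The values of $t$ gained or lost in the first step lie in at most two blocks. Each block contributes a difference of two of the sums defining its $M_B$, so the change is at most $4M$. The same holds for the second step, with $s$ in place of $t$. The third step adds or removes one sum over the diagonal strip, so the change is at most $M$. The maximum in the lemma is therefore at most $9M$. By Lemma~\ref{lem:max} with the indicator of $B$ as weights,
\[
\E M^4\le\sum_B\E M_B^4\le\frac{7n}h\,(8\kappa_A)^4(2nh)^2=28\,(8\kappa_A)^4n^3h .\qedhere
\]
\end{proof}

\section{Proofs for high-dimensional time series}\label{sec:ts}

We now prove Theorem~\ref{th:proc} in general. Let $\theta=\E\epsilon_0^{\otimes4}\in\R^{p^4}$, where $\otimes$ is the Kronecker product. By independence, $\kappa_A^4=\theta^TA^{\otimes4}\theta$. In particular $\|\theta\|^2=\E(\epsilon_1^T\epsilon_2)^4$. Since $\|A^{\otimes4}\|=\|A\|^4$, condition \ref{D2} gives
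\begin{equation}\label{eq:kappa}
\kappa_A\lesssim\sigma\|A\|\qquad\text{for every }A .
\end{equation}
The vectors $\xi_t=c\epsilon_t$ are i.i.d.\ with covariance $\Gamma$. They satisfy $\|\xi_1^T\xi_2\|_4\lesssim\sigma$ by \eqref{eq:kappa} and \ref{D3}. Hence Section~\ref{sec:iidproof} applies to them. If $S_n^\xi$ denotes $S_n$ computed from the $\xi_t$, it remains to show that
\begin{equation}\label{eq:approx}
\E\max_{k,m}|S_n(k,m)-S^\xi_n(k,m)|=o(n\sigma).
\end{equation}

Put $A_{uv}=c_u^Tc_v$. Expanding both inner products gives $S_n-S_n^\xi=\sum_{u,v\ge0}H_{uv}$, where
\[
H_{uv}(k,m)=\sum_{k<i,\ i+\tau<j\le m}\big(\epsilon_{i-u}^TA_{uv}\epsilon_{j-v}-\epsilon_i^TA_{uv}\epsilon_j\big).
\]
Bounding each term by the Cauchy--Schwarz inequality yields
\[
\E\max_{k,m}|H_{uv}(k,m)|\le n^2\|c_u\|\|c_v\|\,\E\|\epsilon_0\|^2 .
\]
So the series converges absolutely, and by \ref{D3} and \ref{D4} the lags with $u\vee v>\tau$ contribute $o(n\sigma)$.

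If $u\vee v\le\tau$, then $\tau+u-v\ge0$, and the substitution $s=i-u$, $t=j-v$ shows that
\[
H_{uv}(k,m)=Z^{A_{uv}}_{\tau+u-v}(k-u,m-v)-Z^{A_{uv}}_\tau(k,m).
\]
Apply Lemma~\ref{lem:shift} with $h=1+u\vee v$, and use \eqref{eq:kappa} and \ref{D3}:
\[
\sum_{u,v\le\tau}\E\max_{k,m}|H_{uv}(k,m)|\lesssim n^{3/4}\sigma\Big(\sum_u(1+u)^{1/4}\|c_u\|\Big)^2\lesssim n^{3/4}\sigma .
\]
This proves \eqref{eq:approx}, and with it Theorem~\ref{th:proc}. \hfill$\Box$

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

We use the extended continuous mapping theorem [van der Vaart and Wellner (1996), Theorem 1.11.1] in the following form. Suppose that $Q_n\rightsquigarrow Q$, that $Q$ lies almost surely in a set $\mathbb D_0$ of continuous functions, and that $\Phi_n(f_n)\to\Phi(f)$ whenever $f_n\to f\in\mathbb D_0$ uniformly. Then $\Phi_n(Q_n)\Dkonv\Phi(Q)$.

\medskip\noindent\textbf{Step 1: $T_n$ as a functional of $Q_n$.}
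Let $\cL=\{\ell,\dots,k\}$ and $\cR=\{k+\tau+1,\dots,m\}$. Put $\cL_i=\{s\in\cL:|s-i|>\tau\}$ and $\cR_j=\{t\in\cR:|t-j|>\tau\}$. The numbers of pairs $(j_1,j_3)$ and $(j_2,j_4)$ in $D(k;\ell,m|\tau)$ are
\[
N_L=(k-\ell-\tau)(k-\ell-\tau+1),\qquad N_R=(m-k-2\tau)(m-k-2\tau-1).
\]
The mean $\mu$ cancels in $D$, and multiplying out the inner product gives
\[
\tfrac12D(k;\ell,m|\tau)=N_RS_n(\ell-1,k)+N_LS_n(k+\tau,m)-\sum_{i\in\cL}\sum_{j\in\cR}\ \sum_{s\in\cL_i}\sum_{t\in\cR_j}X_s^TX_t .
\]
Every $s\in\cL$ and $t\in\cR$ satisfy $t-s>\tau$. So the sum over $s,t$ consists of at most four rectangular increments of $S_n$. Identifying a run of integers $\{s+1,\dots,t\}$ with the interval $(s/n,t/n]$, we obtain
\begin{equation}\label{eq:D}
\frac{D(k;\ell,m|\tau)}{\sqrt2\,n^3\sigma}=\frac{N_R}{n^2}Q_n\Big(\frac{\ell-1}n,\frac kn\Big)+\frac{N_L}{n^2}Q_n\Big(\frac{k+\tau}n,\frac mn\Big)-\frac1{n^2}\sum_{i\in\cL}\sum_{j\in\cR}Q_n[\cL_i,\cR_j].
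\end{equation}
The factor $\sqrt2n^3\sigma$ cancels in $T_n$. Thus $T_n=\Phi_n(Q_n)$ for a deterministic map $\Phi_n$.

Let $f_n\to f$ uniformly with $f$ continuous, and let $G_f$ be \eqref{eq:G} with $f$ in place of $Q$. The function $G_f$ is continuous on its compact domain. At $(r,a,b)=(k,\ell-1,m)/n$, the endpoints of $\cL_i$ and $\cR_j$ are within $1/n$ of those of $L_{i/n}$ and $R_{j/n}$. Hence the right side of \eqref{eq:D}, evaluated at $f_n$, is a Riemann sum for $G_f(r;a,b)$. Its error is
\[
O\big(\sup|f_n-f|+\omega(f,2/n)+n^{-1}\sup|f|\big),
\]
uniformly over the triples occurring in $T_n$. The two sums in $W_n$ are in turn Riemann sums of $G_f^2$, uniformly in $k$. Let $\Phi(f)$ be the supremum in Theorem~\ref{th:main} with $G_f$ in place of $G$. Its denominator is continuous in $r$. It follows that $\Phi_n(f_n)\to\Phi(f)$ whenever this denominator is positive for every $r\in[3\eta,1-3\eta]$. Let $\mathbb D_0$ be the set of continuous $f$ with this property.

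\medskip\noindent\textbf{Step 2: $Q\in\mathbb D_0$ almost surely.}
Put $K(a,b)=\int_{a+\eta}^{b-2\eta}G(u;a,b)^2du$, so that the denominator is $K(0,r)+K(r,1)$. Fix $a\in\{0,3\eta\}$, and consider a path for which $K(a,b)=0$ for some $b>a+3\eta$. Then $G(a+\eta+h;a,b)=0$ for all small $h>0$.

Take $r=a+\eta+h$ in \eqref{eq:G} and let $h\downarrow0$. The second term is $O(h^2)$. The set $L_x$ is empty unless $x<a+h$ or $x>r-h$, and its intervals have length at most $h$. So the third term is $O(h\,\omega(Q,h))=o(h)$. The coefficient of the first term tends to $(b-a-3\eta)^2>0$. Consequently
\begin{equation}\label{eq:null}
Q(a,a+\eta+h)/h\to0\qquad\text{as }h\downarrow0 .
\end{equation}
This event does not involve $b$. For each small $h$, the ratio in \eqref{eq:null} is standard normal. By Fatou's lemma, the probability of \eqref{eq:null} is at most $P(|N(0,1)|\le\varepsilon)$ for every $\varepsilon>0$, so it is zero.

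Hence, almost surely, $K(0,r)>0$ for all $r>3\eta$ simultaneously. Also $K(3\eta,1)>0$ almost surely, since $6\eta<1$, and this covers $r=3\eta$. \hfill$\Box$

\section{Proofs for Remark~\ref{rem:ass} and Remark~\ref{rem:lim}}\label{sec:rem}

\begin{proof}[Proof for Remark~\ref{rem:ass}]
Let $\Sigma=\cov(\epsilon_0)$. The entries of $\theta=\E\epsilon_0^{\otimes4}$ are
\[
\theta_{ijkl}=\cum(\epsilon_{0,i},\epsilon_{0,j},\epsilon_{0,k},\epsilon_{0,l})+\Sigma_{ij}\Sigma_{kl}+\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.
\]
Each of the last three arrays has Euclidean norm $\|\Sigma\|_F^2$. So \eqref{eq:A} with $h=2,4$ gives $\|\theta\|\lesssim\sigma^2$, which is \ref{D2}. This settles the independent case.

Under \eqref{eq:C}, the cumulants of orders two and four are uniformly bounded. Hence $\sum\cum^2\lesssim\sum|\cum|\lesssim\sigma^h$ for $h=2,4$, and \ref{D2} follows as before. Next, $\|c_u\|\le(\|c_u\|_1\|c_u\|_\infty)^{1/2}\lesssim\rho^u$ gives \ref{D3}. Finally, \ref{D4} holds because $\eta>0$ and
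\[
n\,\E\|\epsilon_0\|^2\sum_{u>\tau}\|c_u\|\lesssim np\rho^\tau\lesssim n\rho^{5\tau/6}\sigma=o(\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:16}]
Since $y-x>\eta$ on $L\times R$, we have $Q[L_x,R_y]=\W(L_x\times R_y)$. The map $g\mapsto\int g\,d\W$ is linear and bounded on $L^2$, so it commutes with the integration over $x$ and $y$. For $x,x'\in L$ we have $x'\in L_x$ exactly when $x\in L_{x'}$, and likewise in $R$. The left side of \eqref{eq:16} therefore equals
\[
\int_{L\times R}|L_x|\,|R_y|\,d\W(x,y)
\]
almost surely, where $|\cdot|$ denotes length. Now
\[
|L_x|=\sum_{i=1}^2(-1)^i(x-\alpha_i)\1_{I_i}(x),\qquad|R_y|=\sum_{j=1}^2(-1)^j(y-\beta_j)\1_{J_j}(y),
\]
and multiplying out gives \eqref{eq:16} for each fixed $(r,a,b)$. Like $Q$, the processes $V_2,V_3,V_4$ have continuous versions. For these the identity holds for all $(r,a,b)$ simultaneously.
\end{proof}

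\end{document}
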